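\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NI}{\mathrm{NI}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\title{Finding Global Mixed Equilibria of Smooth Zero-Sum Games\\ by Noisy Gradient Training of Steep Neural Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixed strategy in a continuous game can be represented by a neural generator and trained by gradient steps. When the costs are not convex, such steps seem able to detect only local deviations. We prove that, with noise, they can find global equilibria. We consider $N$-player games on the $d$-dimensional torus whose costs lie in $[0,1]$ and have two derivatives bounded by $L$, and which are pairwise constant-sum or have a potential. Each player uses a one-hidden-layer $\tanh$ generator with a fixed large gain. Its biases and output weights follow stochastic gradient descent with Gaussian noise and weight decay. In the constant-sum case a one-neuron critic per player is trained simultaneously at a larger learning rate. For suitable hyperparameters and width $\tilde O(N^4d^{3/2}\eps^{-2})$, a random iterate is an $\eps$-Nash equilibrium with probability $1-\delta$ after $(NdL/\eps\delta)^{O(d)}$ gradient evaluations. This is polynomial in $1/\eps$ in each fixed dimension, whereas constant-temperature Langevin dynamics on the actions can need time $e^{\Omega(1/\eps)}$ in dimension one. The proof rests on an inequality by which stationarity of the parameter distribution certifies that no deviation, however distant, improves the objective appreciably to first order.
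\end{abstract}

\section{Introduction}

Continuous games with nonconvex costs often have no pure Nash equilibrium, so their players must randomize. Dou, Yan, Wang and Deng \cite{dou} proposed to write each mixed strategy as the pushforward of uniform noise by a neural network, and to train the networks by gradient descent on a local regret. They showed that stationary profiles are equilibria when the costs are convex. On compact convex action sets, however, convex games already have pure equilibria. The case that motivates generators was left open: \emph{can gradient training of a generator find a true mixed equilibrium of a nonconvex game?}

An analysis in function space suggests that it cannot. There a gradient step moves every generated action a little, and mass in a bad basin stays in that basin. Adding noise to the actions releases this mass, but accuracy $\eps$ requires a temperature of order $\eps$, and crossing a barrier then takes time $e^{\Omega(1/\eps)}$.

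We show that noise on the \emph{parameters} of a finite network behaves differently. A network of steep neurons cuts the latent interval into cells and plays nearly one action on each. Moving a bias transfers probability between two actions, however far apart they are. Moreover, the force on the action of a cell is proportional to the mass of the cell. A nearly empty cell therefore crosses barriers freely, and grows when it reaches a good action. Training thus removes and creates modes although the algorithm has no such step.

We turn this mechanism into three results, for $C^2$ costs on tori. Cubes and simplices are covered through a smooth output map.
\begin{itemize}
\item For a smooth functional of the mixed strategies and sufficiently wide and steep generators, a parameter distribution that is nearly stationary for noisy gradient descent puts little mass on profiles that some global deviation improves to first order (Theorem~\ref{thm:cert}).
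\item Against fixed opponents, one steep neuron already changes the relaxation time from exponential to polynomial in the inverse temperature, for fixed $d$ (Theorem~\ref{thm:critic}).
\item In pairwise constant-sum games, which include all two-player zero-sum games after rescaling, simultaneous noisy gradient descent--ascent with two learning rates finds an $\eps$-equilibrium with probability $1-\delta$ using $(NdL/\eps\delta)^{O(d)}$ gradients (Theorem~\ref{thm:main}). In potential games no critic is needed (Theorem~\ref{thm:pot}).
\end{itemize}
The convergence theorems hold in discrete time, with sampled gradients and random initialization. The output is one network per player, of size polynomial in $N$, $d$, $1/\eps$ and $\log(L/\delta)$. To our knowledge this is the first global guarantee for gradient training of neural pushforward strategies in general smooth zero-sum games.

The guarantee concerns a specific architecture, with a scalar latent variable and a fixed large gain. Its running time is exponential in $d$, as that of any gradient method must be, and is no better than that of exhaustive search. What it establishes is that training performs the global search by itself.

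\section{Background and Problem Description}

Pushforward strategies were studied in \cite{dou} and, experimentally, by Martin and Sandholm \cite{ms1}. Theoretical work on generators commonly replaces the network by a Wasserstein gradient flow; see \cite{yang}. For pure strategies, even a stationary point of a zero-sum game requires exponentially many queries \cite{bcch}.

The closest global results work directly with measures. Hsieh, Liu and Cevher \cite{hlc} run mirror descent with a Langevin sampler as a subroutine. Mean-field Langevin descent--ascent \cite{djmrb} can oscillate \cite{mpv}, but converges with separated time scales \cite{maying,lu} or averaged gradients \cite{lumon}. These methods move actions by diffusions, which are subject to the slowdown of Section~\ref{sec:baseline}. A second family attaches explicit weights to particles and updates them multiplicatively \cite{djmrb,wc}. Its global guarantees start from particles covering the action space, whose number is exponential in $d$. Our dynamics has both polynomial size and, for fixed $d$, polynomial running time.

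Several ingredients are borrowed. Paths that free a neuron, move it and use it again appear in work on regression landscapes \cite{fb,vbb}, and ours end with a Frank--Wolfe step \cite{fw}. Deriving functional inequalities from paths is classical \cite{js,hks}; a related hitting-time analysis is in \cite{zlc}. Fisher information as a measure of stationarity comes from \cite{bcesz}, and the two-scale entropy argument is in the spirit of \cite{lu}. Steep neurons with trained positions were analysed for regression in \cite{mb}. Learned best responses are used in \cite{ms2}. The mass of a cell plays the role of the inverse temperature in simulated tempering \cite{mp}.

\subsection{Continuous Games and Mixed Strategies}

There are $N\ge2$ players, each with action space $\T^d=\R^d/\mathbb Z^d$. Throughout, the costs $f_i:(\T^d)^N\to[0,1]$ are $C^2$, with $|\nabla f_i|\le L$ and $\|\nabla^2f_i\|\le L$ for some $L\ge1$. For a profile $\pi=(\pi_1,\dots,\pi_N)$ of independent mixed strategies, $F_i(\pi)$ is the expected cost of player $i$.

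A game is \emph{pairwise constant-sum} if $f_i(x)=\sum_{j\ne i}f_{ij}(x_i,x_j)$ and $\sum_if_i$ is constant. It is a \emph{potential game} if there is a function $\Phi$ such that $f_i-\Phi$ does not depend on $x_i$, for every $i$.

We write $C$ for absolute constants, $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$ for total variation, and $\mathcal W_1$ for the Wasserstein distance. The relative Fisher information is
\[
I(q|\nu)=4\int|\nabla h|^2d\nu,\qquad h=\sqrt{dq/d\nu}.
\]

\subsection{Nikaido--Isoda Function and Local Regret}

The Nikaido--Isoda function \cite{ni} of the mixed extension is
\[
\NI(\pi)=\sum_{i=1}^N\Big(F_i(\pi)-\min_{y\in\T^d}F_i(\delta_y,\pi_{-i})\Big).
\]
We call $\pi$ an $\eps$-Nash equilibrium if $\NI(\pi)\le\eps$. A profile with $\NI=0$ exists \cite{glick}. Coupling the strategies gives
\begin{equation}\label{eq:nilip}
|\NI(\pi)-\NI(\pi')|\le2NL\sum_j\mathcal W_1(\pi_j,\pi_j').
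\end{equation}
The local regret of \cite{rcj,dou} replaces each minimum by one gradient step. It vanishes at every pure stationary profile, whether or not that profile is an equilibrium. We will let the deviating strategy keep training instead of restarting it at every iteration.

\section{Noisy Gradient Training of Steep Generators}

Fix a gain $W\ge 1$. A generator of width $n$ has parameters $\theta=(a_0,\dots,a_n,b_1,\dots,b_n)$, with $a_j\in\R^d$ and $b_j\in\R$, and computes
\[
g_\theta(\omega)=a_0+\sum_{j=1}^na_j\tanh\big(W(\omega-b_j)\big)\pmod{\mathbb Z^d}.
\]
Its strategy $\pi_\theta$ is the law of $g_\theta(\omega)$ for $\omega$ uniform on $[0,1]$.

Player $i$ has a generator $\theta_i$ of width $n$ and a \emph{critic} $\psi_i$, which is a generator of width one. We also write $\theta=(\theta_1,\dots,\theta_N)\in\R^P$, where $P=N((n+1)d+n)$, and $\pi_\theta$ for the resulting profile. The objective is
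\[
V(\pi,\psi)=\frac1N\sum_{i=1}^N\big(F_i(\pi)-F_i(\pi_{\psi_i},\pi_{-i})\big)\in[-1,1].
\]
Let $\gamma$ denote the Gaussian law $\mathcal N(0,s^2\mathrm{Id})$, in whichever dimension is needed. We draw $(\theta^0,\psi^0)$ from $\gamma$ and iterate
\begin{equation}\label{eq:alg}
\begin{aligned}
\theta^{k+1}&=\theta^k-\rho\,\big(\beta\,\widehat\nabla_\theta V+\theta^k/s^2\big)+\sqrt{2\rho}\;\xi^k,\\
\psi^{k+1}&=\psi^k+\Gamma\rho\,\big(\alpha\,\widehat\nabla_\psi V-\psi^k/s^2\big)+\sqrt{2\Gamma\rho}\;\tilde\xi^k.
\end{aligned}
\end{equation}
Here $\xi^k,\tilde\xi^k$ are independent standard Gaussian vectors, and $\widehat\nabla V$ is the backpropagation estimate of the gradient of $V(\pi_\theta,\psi)$ at $(\theta^k,\psi^k)$ from $B$ fresh samples of the latent variables. The output is $\theta^k$ for a uniformly random $k\in\{0,\dots,K-1\}$.

\section{Theoretical Analysis}

\subsection{Stationarity in Parameter Space Rules Out Global Deviations}

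For the analysis only, let $\bar\pi_\theta$ be the strategy obtained by replacing $\tanh$ with the sign function. Label the neurons of one generator so that $b_1\le\dots\le b_n$. Let $t_l$ be the point of $[0,1]$ nearest to $b_l$, with $t_0=0$ and $t_{n+1}=1$. Then
\begin{equation}\label{eq:cells}
\bar\pi_\theta=\sum_{k=0}^np_k\delta_{x_k},\qquad p_k=t_{k+1}-t_k,\qquad x_k=a_0+\sum_{1\le l\le k}a_l-\sum_{l>k}a_l .
\end{equation}
We call $[t_k,t_{k+1}]$ the $k$-th \emph{cell}. Since $\int_\R|\tanh(Wt)-\operatorname{sign}t|\,dt=2\log2/W$,
\begin{equation}\label{eq:soft}
\mathcal W_1(\pi_\theta,\bar\pi_\theta)\le\frac2W\sum_{j=1}^n|a_j|.
\end{equation}

Let $\Lambda,\alpha\ge1$. A functional $\Psi$ from profiles to $[-1,1]$ is \emph{$(\Lambda,\alpha)$-smooth} if there are $\Lambda$-Lipschitz functions $D_i\Psi(\pi):\T^d\to[-1,1]$, depending continuously on $\pi$, such that for all $i,\pi,\mu$
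\begin{equation}\label{eq:smooth}
\Big|\Psi(\mu,\pi_{-i})-\Psi(\pi)-\int D_i\Psi(\pi)\,d(\mu-\pi_i)\Big|\le2\alpha\|\mu-\pi_i\|^2 .
\end{equation}
Integrating along segments shows that $\Psi$ is $\Lambda$-Lipschitz for $\mathcal W_1$ in each strategy. Put
\[
\Gap(\pi)=\max_i\Big(\int D_i\Psi(\pi)\,d\pi_i-\min_{\T^d}D_i\Psi(\pi)\Big).
\]
The minimum here is over the whole action space. Noisy gradient descent on $\Psi(\pi_\theta)$, in continuous time, has the invariant law
\begin{equation}\label{eq:gibbs}
\nu(d\theta)\propto e^{-H(\theta)}d\theta,\qquad H(\theta)=\beta\Psi(\pi_\theta)+\frac{|\theta|^2}{2s^2}.
\end{equation}
The point of the next inequality is that no factor $e^{\beta}$ appears in it.

\begin{Theorem}\label{thm:cert}
Let $\Psi$ be $(\Lambda,\alpha)$-smooth and $\eps\in(0,1)$. Suppose that
\[
n\ge24\alpha/\eps,\qquad\beta=n^2/\alpha,\qquad s^2\ge d,\qquad W\ge\beta\Lambda Nns^2 .
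\]
Let $A=\{\theta:|\theta|\le s^2/d,\ \Gap(\bar\pi_\theta)>\eps\}$. Every probability density $q$ on $\R^P$ satisfies
\[
q(A)\le CNn\beta s^2\Big(\frac{2\Lambda d}{\eps}\Big)^d\left[\exp\Big(-\frac{n^2\eps^2}{128\alpha^2}\Big)+ns^4\,I(q|\nu)\right].
\]
\end{Theorem}

\begin{proof}
Discard the null set where two biases coincide or a bias equals $0$ or $1$. For $\theta\in A$ and $\Delta\in[0,1)^d$ we construct a path $S_r\theta$, $r\in[0,3]$, starting at $\theta$ and made of three straight segments. Let $i$ be the first player attaining the maximum in $\Gap(\bar\pi_\theta)$. Only $\theta_i$ will change. Write $D=D_i\Psi(\bar\pi_\theta)$ and $\mu=\bar\pi_{\theta_i}$, and use the notation \eqref{eq:cells}. Put $\eta=1/(\beta s^2)$, and note that $\beta\eps\ge24n$.

\emph{Stage 1: empty a cell.} Choose a neuron $j$, a cell $k$ and a point $z$ as follows.
\begin{itemize}
\item[(a)] If some bias exceeds $1$, let $j$ be the least such index, $k=j$ and $z=1$.
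\item[(b)] Otherwise, if some bias is negative, let $j$ be the greatest such index, $k=j-1$ and $z=0$.
\item[(c)] Otherwise, take the first $j$ with $p_{j-1}+p_j\le2/n$. It exists because these $n$ sums total at most $2$. Let $k\in\{j-1,j\}$ have the larger value of $D(x_k)$, with $k=j$ in a tie. Let $z$ be the endpoint of cell $k$ other than $b_j$.
\end{itemize}
Move $b_j$ to $z+\eta(b_j-z)$. In cases (a) and (b) the strategy \eqref{eq:cells} is unchanged. In case (c) a mass of at most $2/n$ passes to an action where $D$ is no larger. In all cases, cell $k$ now has mass at most $1/\beta$, and $b_j$ is within $1/\beta$ of $[0,1]$.

\emph{Stage 2: move its action.} Move $x_k$ to $x_k+\Delta$ and keep the other $x_l$ fixed. Since $a_l=(x_l-x_{l-1})/2$ for $l\ge1$ and $a_0=(x_0+x_n)/2$, this adds $\pm\Delta/2$ to two output weights. It changes the strategy by at most $1/\beta$ in total variation. Call the result $\mu'$.

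\emph{Stage 3: grow it.} Replace every $b_l$ by $(1-\lambda)b_l+\lambda\mathbf 1_{l>k}$, with $\lambda$ increasing from $0$ to $\eps/(16\alpha)$. Then $t_l$ becomes $(1-\lambda)t_l+\lambda\mathbf 1_{l>k}$, unless $l\le k$ and $b_l>1$, or $l>k$ and $b_l<0$. Only $l=j$ can be such an exception, and its error is at most $1/\beta$. The strategy is therefore within $1/\beta$ of $(1-\lambda)\mu'+\lambda\delta_{x_k+\Delta}$ in total variation.

\emph{Energy along the path.} Call $\Delta$ \emph{good} for $\theta$ if $D(x_k+\Delta)\le\min D+\eps/2$. The good $\Delta$ have volume at least $(\eps/(2\Lambda d))^d$. Fix one, and set $\lambda=0$ during the first two stages. At each time $r$, the strategy $\mu_r$ given by \eqref{eq:cells} satisfies
\[
\int D\,d(\mu_r-\mu)\le\frac4\beta-\frac{\lambda\eps}2,\qquad\|\mu_r-\mu\|\le\frac2n+\frac2\beta+\lambda\le\frac3n+\lambda .
\]
By \eqref{eq:smooth}, $\alpha\beta=n^2$ and $\lambda\le\eps/(16\alpha)$,
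\[
\beta\big(\Psi(\bar\pi_{S_r\theta})-\Psi(\bar\pi_\theta)\big)\le4-\frac{\beta\lambda\eps}2+36+4\alpha\beta\lambda^2\le40-\frac{\beta\lambda\eps}4 .
\]
The vector of all output weights has norm at most $2s^2$ along the path. By \eqref{eq:soft}, replacing $\bar\pi$ with $\pi$ thus changes $\beta\Psi$ by at most $4$. The three stages increase $|\theta|^2$ by at most $1$, by $2\sqrt d\,s^2/d+d$, and by $n\lambda$, respectively. Hence
\begin{equation}\label{eq:energy}
H(S_r\theta)\le H(\theta)+C-\lambda(\beta\eps/4-n).
\end{equation}

\emph{Volume along the path.} The \emph{type} of $\theta$ consists of $i,j,k$ and the case used in Stage 1. There are at most $4Nn$ types. Fix a type and $\Delta$, and let $A'$ be the set of $\theta\in A$ of this type for which $\Delta$ is good. For each ordering of the biases of player $i$, the map $S_r$ agrees on the corresponding part of $A'$ with an invertible affine map. Its determinant is at least $\eta(1-\lambda)^n\ge\eta e^{-2n\lambda}$. All three stages preserve the ordering, so $S_r$ is injective on $A'$. Using \eqref{eq:energy} and $\beta\eps/4-3n\ge\beta\eps/8$, we get for every $G\ge0$
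\begin{equation}\label{eq:push}
\int_{A'}G(S_r\theta)\,\nu(d\theta)\le C\eta^{-1}e^{-\lambda\beta\eps/8}\int G\,d\nu .
\end{equation}

\emph{Conclusion.} The path has speed at most $s^2\sqrt n$. For smooth $h$ this gives
\[
h(\theta)^2\le2h(S_3\theta)^2+6ns^4\int_0^3|\nabla h(S_r\theta)|^2dr .
\]
At $r=3$ we have $\lambda\beta\eps/8=n^2\eps^2/(128\alpha^2)$. Integrating over $A'$ with \eqref{eq:push} yields
\[
\int_{A'}h^2d\nu\le C\eta^{-1}\Big[e^{-n^2\eps^2/(128\alpha^2)}\int h^2d\nu+ns^4\int|\nabla h|^2d\nu\Big].
\]
By approximation this holds for $h=\sqrt{dq/d\nu}$ whenever $I(q|\nu)<\infty$. Now sum over types, integrate over $\Delta$, and divide by the lower bound on the volume of good $\Delta$.
\end{proof}

\subsection{One Neuron Suffices for a Global Best Response}

If a smooth function $u$ has a strict local minimum that is not global, the Poincar\'e constant of the law proportional to $e^{-\alpha u}$ is exponential in $\alpha$ \cite{hks}. For a generator of width one it is polynomial.

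\begin{Theorem}\label{thm:critic}
Let $u:\T^d\to[0,1]$ be $L$-Lipschitz, let $\alpha,s\ge1$, and put $v=(2\alpha Ld)^{-d}$. Suppose $W\ge C_*s^2d\alpha^2L^2/v$, where $C_*$ is a large absolute constant. On generators $\psi$ of width one, let $w(\psi)=\exp(-\alpha\int u\,d\pi_\psi)$, and let $m$ be the probability law proportional to $w\gamma$. Then
\begin{equation}\label{eq:softmin}
0\le-\frac1\alpha\log\int w\,d\gamma-\min u\le\kappa:=\frac{4+2\log(1/v)}{\alpha},
\end{equation}
and for every $h\in H^1(m)$
\begin{equation}\label{eq:poinc}
\operatorname{Var}_m(h)\le\frac{Cs^2}{v^2}\int|\nabla h|^2dm .
\end{equation}
\end{Theorem}

\begin{proof}
We may assume $\min u=0$, and that $h$ is smooth and bounded with bounded gradient. Expectations are under $\gamma$. Write $\psi=(a_0,a_1,b)$, $y=a_0-a_1$ and $y'=a_0+a_1$. Then $y,y',b$ are independent. With $t$ the point of $[0,1]$ nearest to $b$, the analogue of $w$ for $\bar\pi_\psi$ is
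\[
\bar w=\ell(y)^t\,\ell(y')^{1-t},\qquad\ell=e^{-\alpha u}.
\]
The set $G=\{u\le1/\alpha\}$ contains a cube of side $1/(\alpha Ld)$. The density of $y$ modulo $\mathbb Z^d$ is at least $2^{-d}$, by its Fourier series. So $\Pr(y\in G)\ge v$.

With probability at least $v^2-ds^2\alpha^2L^2/W^2\ge v^2/2$ we have $y,y'\in G$ and $|a_1|\le W/(\alpha L)$. On this event $w\ge e^{-3}$, by \eqref{eq:soft}. Together with $w\le1$, this proves \eqref{eq:softmin}.

\emph{The inequality for $\bar w$.} Put $\mathcal E=s^2\E[\bar w|\nabla h|^2]$ and
\[
k_+=\E[h\mid y,y',b\ge1],\quad k_-=\E[h\mid y,y',b\le0],\quad h_+=\E[k_+\mid y],\quad h_-=\E[k_-\mid y'].
\]
We use the fact that $\gamma$ conditioned on a convex set has Poincar\'e constant at most $s^2$ \cite{bl}. The events $b\ge1$ and $b\le0$ have probability at least $1/7$. On them $\bar w$ equals $\ell(y)$ and $\ell(y')$, respectively. The Gaussian inequality in the other action gives
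\begin{equation}\label{eq:p1}
\E[\ell(y)(k_+-h_+)^2]+\E[\ell(y')(k_--h_-)^2]\le C\mathcal E .
\end{equation}
For fixed $y,y'$ and any interval $J\supseteq[1,\infty)$,
\begin{equation}\label{eq:p2}
\E_b[\mathbf 1_J(h-k_+)^2]\le8s^2\,\E_b[\mathbf 1_J(\partial_bh)^2].
\end{equation}
Indeed, if $k_J$ is the mean of $h$ on $J$, then $(k_J-k_+)^2\le7\,\E_b[\mathbf 1_J(h-k_J)^2]$. The same bound holds for $k_-$ when $J\supseteq(-\infty,0]$.

If $u(y)\le u(y')$, then $\bar w\le\ell(y)$. In that case $\bar w$ is also nondecreasing in $b$ and constant for $b\ge1$, so it is a mixture of the indicators in \eqref{eq:p2}. By \eqref{eq:p1}, \eqref{eq:p2} and symmetry,
\begin{equation}\label{eq:p3}
\E[\bar w(h-h_+)^2;\,u(y)\le u(y')]+\E[\bar w(h-h_-)^2;\,u(y)>u(y')]\le C\mathcal E .
\end{equation}
If $y'\in G$, then $\ell(y)\le e\bar w$ for all $b$, and $\ell(y)\le e\,\ell(y')$. We use \eqref{eq:p2} with $J=\R$ to compare $k_+$ with $k_-$, and then \eqref{eq:p1}. This gives
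\[
\E[\ell(y)(h_+(y)-h_-(y'))^2;\,y'\in G]\le C\mathcal E .
\]
Let $c_\pm$ be the conditional mean of $h_\pm$ on $G$. Jensen's inequality and symmetry give
\[
\E[\ell(y)(h_+-c_-)^2]+\E[\ell(y')(h_--c_+)^2]\le C\mathcal E/v .
\]
Restricting the first term to $y\in G$ gives $(c_+-c_-)^2\le C\mathcal E/v^2$. With \eqref{eq:p3} we obtain $\E[\bar w(h-c_-)^2]\le C\mathcal E/v^2$, which is \eqref{eq:poinc} for $\bar w$.

\emph{From $\bar w$ to $w$.} Let $a=(a_0,a_1)$ and $R=W/(\alpha L)$. On $|a|\le2R$ we have $|\log(w/\bar w)|\le4$. Let $\chi(a)\in[0,1]$ be $1/R$-Lipschitz, equal to $1$ on $|a|\le R$ and to $0$ on $|a|\ge2R$. Subtract a constant from $h$ so that $\E[\bar w\chi h]=0$, and put
\[
X=\E[|a|^2wh^2],\qquad Y=\E[wh^2],\qquad Z=\E[w|\nabla h|^2].
\]
The inequality for $\bar w$, applied to $\chi h$, gives
\[
Y\le Cs^2v^{-2}(Z+Y/R^2)+X/R^2 .
\]
Since $|\nabla_a\log w|\le2\alpha L$, Gaussian integration by parts gives $X\le s^2(2dY+2\alpha L\sqrt{XY}+2\sqrt{XZ})$. Thus $X\le Cs^4((d+\alpha^2L^2)Y+Z)$. As $R\ge C_*s^2d\alpha L/v$, the terms in $Y$ on the right are absorbed for large $C_*$. This leaves $Y\le Cs^2v^{-2}Z$.
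\end{proof}

When the critics are in equilibrium, the generators descend the functional
\begin{equation}\label{eq:psi}
\Psi(\pi)=\frac1\alpha\log\int e^{\alpha V(\pi,\psi)}\gamma(d\psi).
\end{equation}
The equilibrium law of the critics is $m_\pi(d\psi)=e^{\alpha(V(\pi,\psi)-\Psi(\pi))}\gamma(d\psi)$. It is a product of $N$ laws of the kind in Theorem~\ref{thm:critic}, with $u(y)=F_i(\delta_y,\pi_{-i})/N$.

\begin{Lemma}\label{lem:psi}
The functional \eqref{eq:psi} is $(2L,\alpha)$-smooth. If the game is pairwise constant-sum and $\alpha,s,W$ are as in Theorem~\ref{thm:critic}, then $\NI(\pi)\le N^2(\Gap(\pi)+\kappa)$ for every $\pi$.
\end{Lemma}

\begin{proof}
The function $V$ is affine in each $\pi_i$. Take
\[
D_i\Psi(\pi)(x)=\int V((\delta_x,\pi_{-i}),\psi)\,m_\pi(d\psi),
\]
which is $2L$-Lipschitz with values in $[-1,1]$. Along the segment from $\pi_i$ to $\mu$, the second derivative of $\Psi$ is $\alpha$ times the variance of a quantity bounded by $2\|\mu-\pi_i\|$. This proves \eqref{eq:smooth}.

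By \eqref{eq:softmin}, $\NI/N-N\kappa\le\Psi\le\NI/N$. In a pairwise constant-sum game $V$ is jointly affine in $(\pi_1,\dots,\pi_N)$, so $\Psi$ is convex. Comparing with an equilibrium $\pi^*$ gives $\Psi(\pi)\le\Psi(\pi^*)+N\Gap(\pi)\le N\Gap(\pi)$.
\end{proof}

\subsection{Convergence Analysis}

We need the standard entropy estimate for Langevin dynamics with an inexact drift \cite{vw,bcesz}. For a constant positive diagonal matrix $\Sigma$, write $|x|_\Sigma^2=x^T\Sigma x$.

\begin{Lemma}\label{lem:ent}
Let $dX_t=-\Sigma u_t\,dt+\sqrt{2\Sigma}\,d\mathcal B_t$, where $\mathcal B$ is a Brownian motion, $X_0\sim\gamma$, and $u$ is adapted with all moments bounded on $[0,T]$. Let $q_t$ be the law of $X_t$. Let $\Pi\propto e^{-U}$ be a probability density, where $U$ is $C^1$ and $\nabla U$ grows at most polynomially. Then for $t\le T$
\[
\KL(q_t|\Pi)+\frac12\int_0^t\E\Big|\nabla\log\frac{q_r}{\Pi}(X_r)\Big|_\Sigma^2dr\le\KL(q_0|\Pi)+\frac12\int_0^t\E\big|\E[u_r|X_r]-\nabla U(X_r)\big|_\Sigma^2dr .
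\]
\end{Lemma}

\begin{proof}
Put $\bar u_t(x)=\E[u_t|X_t=x]$ and $\sigma_t=\nabla\log(q_t/\Pi)$. It\^o's formula gives $\partial_tq_t=\operatorname{div}(q_t\Sigma(\sigma_t+\bar u_t-\nabla U))$. The drift has finite energy, so the Fisher information of $q_t$ is integrable in time \cite{follmer}, and the chain rule for entropy \cite[Chapter 10]{ags} applies. It gives
\[
\frac d{dt}\KL(q_t|\Pi)=-\E|\sigma_t|_\Sigma^2-\E[\sigma_t^T\Sigma(\bar u_t-\nabla U)].
\]
Apply Young's inequality and integrate.
\end{proof}

\begin{Theorem}\label{thm:main}
Let $\eps,\delta\in(0,1)$ and $Q=NdL/(\eps\delta)$. There are hyperparameters depending only on $N,d,L,\eps,\delta$, with
\[
n\le C\,\frac{N^4(d\log Q)^{3/2}}{\eps^2},\qquad W,\,B,\,K\le Q^{Cd},
\]
such that in every pairwise constant-sum game satisfying the assumptions of Section 2.1, the output $\theta$ of \eqref{eq:alg} satisfies $\NI(\pi_\theta)\le\eps$ with probability at least $1-\delta$.
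\end{Theorem}

\begin{proof}
\emph{Parameters.} Put $\eps_0=\eps/(4N^2)$, $\Lambda=2L$ and
\[
\alpha=\frac{C_0d\log Q}{\eps_0},\qquad n=\Big\lceil\frac{C_1\alpha\sqrt{d\log Q}}{\eps_0}\Big\rceil,\qquad\beta=\frac{n^2}\alpha,\qquad s^2=\frac{16d^2(5\beta+P)}\delta .
\]
Take the least $W$ allowed by Theorems~\ref{thm:cert} and~\ref{thm:critic}. Fix the absolute constant $C_0$ so that $\kappa\le\eps_0$. We apply Theorem~\ref{thm:cert} to \eqref{eq:psi} at accuracy $\eps_0$. Its prefactor is at most $C_1^5Q^{Cd}$, while its exponential term is at most $Q^{-C_1^2d/128}$. For a large absolute constant $C_1$ we therefore have
\begin{equation}\label{eq:cert}
q\{|\theta|\le s^2/d,\ \Gap(\bar\pi_\theta)>\eps_0\}\le\delta/4+M\,I(q|\nu)\qquad\text{for all }q .
\end{equation}
Here and below $M$ denotes a quantity at most $Q^{Cd}$ that may change from line to line. It does not depend on two integers $T,\Gamma\ge1$ that we choose last. Set $\rho=\Gamma^{-2}$, $B=\Gamma$ and $K=T\Gamma^2$.

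\emph{Moments and discretization.} Let $z=(\theta,\psi)$ and regard $V$ as a function of $z$. Each sampled derivative with respect to an output weight is bounded by $M$. Each sampled derivative with respect to a bias $b_j$ is bounded by $M|a_j|$. Also
\begin{equation}\label{eq:growth}
|\nabla_\theta V|\le M(1+|\theta|),\qquad\|\nabla^2V\|\le M(1+|z|)^2 .
\end{equation}
Unroll the linear part of \eqref{eq:alg}. Each coordinate of $z^k$ is then a centered Gaussian of variance at most $2s^2$, plus a combination of past sampled derivatives whose coefficients have total absolute value at most $s^2\max(\alpha,\beta)$. Applying this first to the output weights and then to the biases shows that all moments are finite and $\E|z^k|^8\le M$, uniformly in $k$.

Interpolate the iterates by $z_t=(\theta_t,\psi_t)$, with $z_{k\rho}=z^k$, by freezing the drift on each step and letting the noise be Brownian. This process has the form in Lemma~\ref{lem:ent}, with $\Sigma=\operatorname{diag}(\mathrm{Id},\Gamma\,\mathrm{Id})$. For $k=\lfloor t/\rho\rfloor$, the $L^4$ norm of $z_t-z^k$ is at most $M\sqrt{\Gamma\rho}=M\Gamma^{-1/2}$. The variance of the sampled gradient is at most $M/B$. So \eqref{eq:growth} gives
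\begin{equation}\label{eq:drift}
u_t=\big(\beta\nabla_\theta V(z_t)+\theta_t/s^2,\ -\alpha\nabla_\psi V(z_t)+\psi_t/s^2\big)+e_t,\qquad\E|e_t|^2\le M/\Gamma .
\end{equation}

\emph{The critics stay near equilibrium.} Write $m_\theta$ for $m_{\pi_\theta}$, and note that
\begin{equation}\label{eq:grad}
\nabla_\theta\Psi(\pi_\theta)=\int\nabla_\theta V\,dm_\theta .
\end{equation}
Apply Lemma~\ref{lem:ent} to $z_t$ with $\Pi=\nu(d\theta)m_\theta(d\psi)$. The initial divergence is at most $2\beta+2\alpha$. The $\theta$-part of $u_t-\nabla U$ has second moment at most $M$. Its $\psi$-part is that of $e_t$, and is weighted by $\Gamma$. The right side of the lemma is thus at most $MT$. Let $q_t(\cdot|\theta)$ be the conditional law of $\psi_t$ given $\theta_t=\theta$. Keeping only the $\psi$-derivatives on the left, we get
\[
\Gamma\int_0^T\E\,I\big(q_t(\cdot|\theta_t)\,\big|\,m_{\theta_t}\big)\,dt\le MT .
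\]
Poincar\'e inequalities tensorize, so $m_\theta$ satisfies \eqref{eq:poinc} for every $\theta$. For any law $q$ with $h=\sqrt{dq/dm_\theta}$,
\[
\|q-m_\theta\|^2\le1-\Big(\int h\,dm_\theta\Big)^2=\operatorname{Var}_{m_\theta}(h)\le M\,I(q|m_\theta).
\]
Hence $\zeta_t=\|q_t(\cdot|\theta_t)-m_{\theta_t}\|$ satisfies $\int_0^T\E\zeta_t^2\,dt\le MT/\Gamma$.

\emph{The generators become stationary.} Let $q_t^\theta$ be the law of $\theta_t$ and $u_t^\theta$ the first component of $u_t$. By \eqref{eq:growth}--\eqref{eq:grad},
\[
\big|\E[u^\theta_t|\theta_t]-\nabla H(\theta_t)\big|\le\E\big[|e_t|\,\big|\,\theta_t\big]+M(1+|\theta_t|)\zeta_t .
\]
By Cauchy--Schwarz and $\zeta_t\le1$, the time integral of the second moment of the left side is at most $MT\Gamma^{-1/2}$. We require this to be at most $1$. Lemma~\ref{lem:ent}, now applied to $\theta_t$ and $\nu$, gives for all $t\le T$
\begin{equation}\label{eq:fisher}
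\KL(q_t^\theta|\nu)+\frac12\int_0^tI(q_r^\theta|\nu)\,dr\le2\beta+1\le3\beta .
\end{equation}
In particular $\KL(q_t^\theta|\gamma)\le5\beta$. The entropy inequality with the test function $|\theta|^2/(4s^2)$ gives $\E|\theta_t|^2\le4s^2(5\beta+P)$. Therefore $\Pr(|\theta_t|>s^2/d)\le\delta/4$.

\emph{Conclusion.} Let $t$ be uniform on $[0,T]$. By \eqref{eq:cert} and \eqref{eq:fisher}, the event
\[
|\theta_t|\le s^2/d\quad\text{and}\quad\Gap(\bar\pi_{\theta_t})\le\eps_0
\]
fails with probability at most $\delta/2+6\beta M/T$. Choose $T\le Q^{Cd}$ so that this is at most $3\delta/4$. On this event Lemma~\ref{lem:psi} gives $\NI(\bar\pi_{\theta_t})\le2N^2\eps_0=\eps/2$. By \eqref{eq:nilip} and \eqref{eq:soft}, passing to $\pi_{\theta_t}$ adds at most $4NL\sqrt{Nn}\,s^2/W\le\eps/4$.

Finally, $k=\lfloor t/\rho\rfloor$ is uniform on $\{0,\dots,K-1\}$, and \eqref{eq:nilip} gives
\[
\E|\NI(\pi_{\theta^k})-\NI(\pi_{\theta_t})|\le M\,\E\big[(1+|\theta_t|)\,|\theta_t-\theta^k|\big]\le M\Gamma^{-1/2}.
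\]
We require this to be at most $\eps\delta/16$, so that the difference exceeds $\eps/4$ with probability at most $\delta/4$. Both requirements on $\Gamma$ are met by some $\Gamma\le Q^{Cd}$.
\end{proof}

The constant-sum assumption was used only to pass from $\Gap$ to $\NI$. In an arbitrary game the proof still bounds $\Gap(\bar\pi_{\theta_t})$ for the smoothed Nikaido--Isoda function \eqref{eq:psi}. In a potential game, each player can simply train on its own cost.

\begin{Theorem}\label{thm:pot}
The conclusion and bounds of Theorem~\ref{thm:main} hold for potential games satisfying the assumptions of Section 2.1, when \eqref{eq:alg} is replaced by
\[
\theta_i^{k+1}=\theta_i^k-\rho\Big(\frac\beta N\widehat\nabla_{\theta_i}F_i+\frac{\theta_i^k}{s^2}\Big)+\sqrt{2\rho}\;\xi_i^k,\qquad i=1,\dots,N .
\]
\end{Theorem}

\begin{proof}
Changing one action changes $\Phi$ by at most $1$, so we may assume $0\le\Phi\le N$. Let $\Psi(\pi)=\E_\pi\Phi/N$. It is affine in each strategy and $(2L,\alpha)$-smooth. Moreover $\nabla_{\theta_i}\Psi=\nabla_{\theta_i}F_i/N$ and $\NI\le N^2\Gap$. The moment and discretization estimates above are unchanged, and now give $u_t=\nabla H(\theta_t)+e_t$. Lemma~\ref{lem:ent} yields \eqref{eq:fisher} directly, and the rest of the proof is the same.
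\end{proof}

\section{Comparisons and Examples}

The comparisons in this section are analytic; we report no numerical experiments.

\subsection{Noise on the Actions}\label{sec:baseline}

Let $u:\T\to[0,1]$ be smooth. Assume that it has a unique zero and a further local minimum $x_0$, with $u''>0$ at both points. Consider the constant-sum game
\[
f_1=1-f_2=\tfrac12\big(1+u(x_1)-u(x_2)\big).
\]
Up to a constant change of time, mean-field Langevin descent--ascent at temperature $\tau$ makes the strategy of player 1 the law of
\[
dX_t=-u'(X_t)\,dt+\sqrt{2\tau}\,d\mathcal B_t .
\]
Theorem~\ref{thm:main} solves this game in polynomially many steps. The following instance of classical metastability shows that the diffusion does not.

\begin{Theorem}
Let $X_0$ be uniform. There is $c>0$, depending on $u$, such that for all $\eps<c$ and every constant $\tau\ge0$, the profile has $\NI>\eps$ at all times $t\le e^{c/\eps}$.
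\end{Theorem}

\begin{proof}
In this proof constants depend on $u$. We have $\NI\ge y_t/2$, where $y_t=\E u(X_t)$. Since $u'^2\le Cu$ and $u''\ge c-Cu$, It\^o's formula gives $y_t'\ge c\tau-C(1+\tau)y_t$. Thus $y_t\ge c\min(\tau,1)$ for all $t$, and we may assume $\tau\le C\eps$.

Choose a closed interval $J$ around $x_0$ on which $u''>0$ and whose endpoints have a common value $u(x_0)+2r$. For $\tau>0$, the generator of the diffusion maps $G=e^{(u-u(x_0))/(2\tau)}$ to $G\,(u''/2-u'^2/(4\tau))$. On $J$ this is positive only where $u-u(x_0)\le C\tau$, so it is at most $C$. A path starting in $J\cap\{u\le u(x_0)+r\}$ therefore leaves $J$ by time $t$ with probability at most $(e^{r/(2\tau)}+Ct)e^{-r/\tau}$. This is below $1/2$ for small $\tau$ and $t\le e^{r/(2\tau)}$. For $\tau=0$ the path never leaves. Since $u\ge u(x_0)>0$ on $J$, we get $y_t\ge c$ throughout.
\end{proof}

\subsection{Dimension and General-Sum Games}

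Exponential dependence on $d$ cannot be avoided with gradient access. The games $f_1=1-f_2=u(x_1)$ contain global minimization of a smooth function, which needs $(L/\eps)^{\Omega(d)}$ queries for small $\eps$ \cite{ny}.

Some restriction on the game is also needed. Take a smooth partition of unity $\chi_1,\dots,\chi_m$ on $\T$ at scale $1/m$, with each $\chi_k$ attaining the value $1$. An $m\times m$ game with cost matrices $A^1,A^2$ and entries in $[0,1]$ embeds, with $L=O(1)$, as $f_i=m^{-2}\sum_{k,l}A^i_{kl}\chi_k(x_1)\chi_l(x_2)$. A running time polynomial in $1/\eps$ for general-sum games with $d=1$ would thus solve a PPAD-complete problem \cite{cdt} in randomized polynomial time.

\subsection{General Blotto Game}

If an action set is the image of $\T^d$ under a smooth map, we can use that map as an output layer. This changes $L$ and preserves $\NI$. The budget set $\{x\in\R_+^m:\sum_jx_j\le X\}$ is the image of $\T^m$ under
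\[
x_j=X\sin^2(\pi y_j)\prod_{l<j}\cos^2(\pi y_l).
\]
The general Blotto game \cite{gp} with payoff $\sum_j\tanh(x_{1j}-x_{2j})$, tested numerically in \cite{dou}, is smooth and zero-sum, and its costs are not convex. After rescaling the costs, Theorem~\ref{thm:main} applies to it. For any fixed budgets and number of battlefields, training finds a global $\eps$-equilibrium with probability $1-\delta$ in a number of steps polynomial in $1/(\eps\delta)$.

\end{document}
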